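# Exact lower order penalty functions for pointwise state constraints and their smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract** We study exact integral penalty functions for distributed control of the Poisson equation in dimension $n\leqslant3$, with quadratic control cost, no control bounds, and a smooth upper bound on the state that is positive on the boundary. For the tracking objective, some lower order penalty function is exact if and only if the optimal control is Hölder continuous. If the contact set is the closure of its interior, order $k\in(0,1)$ is exact if and only if the multiplier gives mass $O(r^{n-2+2k/(2-k)})$ to balls of radius $r$. We also find all nondecreasing penalty terms that are exact for all data. Near zero they must dominate a multiple of $\sqrt t$, $1/|\log t|$ and $1$ for $n=1,2,3$ respectively. The same three functions give a parameter rule under which quadratic smoothing yields strictly feasible approximate minimizers.

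**Keywords** exact penalty function, lower order penalty function, smoothing approximation, state constraint, elliptic optimal control

**Mathematics Subject Classification** 90C30, 90C34, 49K20

## 0 Introduction

We study the following problem, which has one inequality constraint for each point of a bounded domain $\Omega\subset\mathbb R^n$, $n\leqslant3$:

$$
\begin{aligned}
[P]\quad \min\quad & f(u)=F(Gu)+\frac\alpha2\|u\|^2,\\
\text{s.t.}\quad & g(u)(x):=(Gu)(x)-\psi(x)\leqslant0,\quad x\in\overline\Omega,\\
& u\in L^2(\Omega).
\end{aligned}
$$

Here $\|\cdot\|$ is the $L^2$ norm, and $y=Gu$ solves $-\Delta y=u$ in $\Omega$ with $y=0$ on $\partial\Omega$. The bound $\psi$ is of class $C^4$ and positive on $\partial\Omega$. The standard case is the *tracking problem*, where $F(y)=\frac12\|y-y_d\|^2$ with $y_d$ bounded.

A *penalty term* is a nondecreasing function $p:\mathbb R\to[0,\infty)$ that vanishes exactly on $(-\infty,0]$. It defines the penalty function

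$$\varphi_{q,p}(u)=f(u)+q\int_\Omega p(g(u))\,dx. \tag{0.1}$$

The term $p_k(t)=t_+^k$ gives the $l_1$ penalty function for $k=1$ and a lower order penalty function for $k\in(0,1)$.

For finitely many constraints, lower order penalty functions are treated in [13, 16]. Bai and Luo [3] smoothed $p_k$ by a quadratic piece on the feasible side and obtained feasible approximate global minimizers. Their argument uses the exactness theorem of [16], which assumes the second-order sufficient condition. Under that condition the $l_1$ penalty function is already locally exact [10]. These results therefore do not tell us when a lower order is needed, or which order to take.

Both questions arise for $[P]$ even when it is strongly convex. Its multiplier is a measure [6], and the $l_1$ penalty function is not exact if this measure is singular. A similar failure is known in semi-infinite programming [8], where lower order integral penalties have been used to derive optimality conditions [17]. For linear evolution problems with convex state constraints, Dolgopolik [9] proved that the $L^\infty$ norm of the violation is exact under Slater's condition. For convex problems he proved that the $L^s$ norm is exact if the multiplier lies in $L^{s'}$. For elliptic problems, error estimates for the inexact quadratic penalty are given in [11]. We know of no earlier characterization of the exactness of (0.1) that covers singular multipliers.

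This paper proves three results.

1. For a tracking problem, some $p_k$ is exact if and only if the optimal control is Hölder continuous. When the contact set is the closure of its interior, we characterize exactness of each order $k\in(0,1)$. If, in addition, the control is Lipschitz and the multiplier charges a hypersurface, the exact orders are precisely $k\leqslant2/3$.

2. Define $\omega_n(t)=0$ for $t\leqslant0$ and
$$\omega_1(t)=\sqrt t,\qquad \omega_2(t)=\frac1{\log(e+1/t)},\qquad \omega_3(t)=1\qquad (t>0). \tag{0.2}$$
A penalty term $p$ is exact for all data if and only if $\liminf_{t\downarrow0}p(t)/\omega_n(t)>0$. Sufficiency does not require convexity of $F$, and necessity holds already for tracking problems with $C^\infty$ data. In particular, the volume of the set where the constraint is violated is always an exact penalty.

3. The smoothing of [3], with small width $\delta$ and height parameter $\varepsilon$, gives strictly feasible $O(\delta)$-optimal points when $q$ and $\varepsilon/\omega_n(\delta)$ are large enough. For $n=2,3$ this threshold for $\varepsilon$ is optimal up to a constant, uniformly over bounded sets of data.

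Several tools come from other subjects. Conditions on the measure of balls and smooth truncation are standard in the theory of trace inequalities [14]. The link between such conditions and Hölder continuous potentials is classical [5]. Our use of the maximum principle is related to regularity proofs for the biharmonic obstacle problem [4] and for optimal controls [7]. Volume terms and concave powers appear in the free boundary functionals of [1, 2]. A quadratic smoothing of $p_1$ for continuous constraints is used in [12].

Sections 1, 2 and 3 prove the three results in turn. Section 4 gives two examples that have the same solution and multiplier but different critical orders.

## 1 Exactness of the lower order penalty function

The following assumption holds throughout the paper.

**Assumption 1** The set $\Omega\subset\mathbb R^n$, $n\in\{1,2,3\}$, is a bounded domain with smooth boundary, and $\alpha>0$. The function $\psi\in C^4(\overline\Omega)$ is positive on $\partial\Omega$. The functional $F:L^2(\Omega)\to[0,\infty)$ is continuously differentiable, and $\nabla F$ is bounded on bounded sets.

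The operator $G$ maps $L^2$ onto $H^2\cap H^1_0$, which is compactly embedded in $C(\overline\Omega)$. Since $\psi>0$ on $\partial\Omega$, some $y\in C_c^\infty(\Omega)$ satisfies $y<\psi$ on $\overline\Omega$. Thus Slater's condition holds. The objective is coercive and weakly lower semicontinuous, so $[P]$ has a global minimizer $\bar u$. Put $f^*=f(\bar u)$. The letters $c$ and $C$ denote positive constants that may change from line to line.

**Definition 1.1** *A penalty term $p$ is exact for $[P]$ if there is $q>0$ such that $\varphi_{q,p}(u)\geqslant f^*$ for all $u\in L^2(\Omega)$.*

Equivalently, $\varphi_{q,p}$ and $[P]$ have the same global minimizers for all large $q$. Only controls with $f(u)<f^*$ need to be checked. They form a bounded subset of $L^2$, so their states are uniformly bounded.

We shall often use a mean value formula. Fix a radial function $\rho\in C_c^\infty(B_1)$ with $\rho\geqslant0$, $\int\rho=1$ and $\rho>0$ on $\overline B_{1/2}$. Let $\Gamma$ be the fundamental solution of $-\Delta$, and put

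$$\rho_r(x)=r^{-n}\rho(x/r),\qquad K_r=\Gamma-\Gamma*\rho_r .$$

Then $K_r(x)=r^{2-n}K_1(x/r)$ belongs to $L^2$ and is supported in $B_r$. On that ball, $0\leqslant K_r(x)\leqslant\int_{|x|}^rs^{1-n}ds$. At distance greater than $r$ from $\partial\Omega$, every distribution $v$ satisfies

$$v=\rho_r*v-K_r*\Delta v. \tag{1.1}$$

For $v\in H^2$ this holds at every such point. In particular, an $H^2$ function with $\Delta v\geqslant1$ near a point cannot have a local maximum there.

In the rest of this section we also assume the following.

**Assumption 2** $F(y)=\frac12\|y-y_d\|^2$ with $y_d\in L^\infty(\Omega)$.

Put $\bar y=G\bar u$ and $\sigma=\psi-\bar y\geqslant0$. The *contact set* $Z=\{\sigma=0\}$ is a compact subset of $\Omega$. By the multiplier rule (see [6]), there is a finite measure $\mu\geqslant0$ supported in $Z$ such that

$$\alpha\bar u=-G(\mu+\bar y-y_d). \tag{1.2}$$

Hence $\alpha\Delta\bar u-\mu$ and $\alpha\Delta^2\sigma-\mu$ are bounded functions. For $u\in L^2$ and $z=G(u-\bar u)$, expanding $f$ gives

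$$f(u)-f(\bar u)=\frac\alpha2\|\Delta z\|^2+\frac12\|z\|^2-\int z\,d\mu,\qquad g(u)=z-\sigma. \tag{1.3}$$

For $\beta\in(0,2]$, consider the condition

$$(M_\beta)\qquad \mu(B_r(x))\leqslant Cr^{n-2+\beta}\quad\text{for all }x\in\mathbb R^n,\ 0<r\leqslant1 .$$

By Fubini's theorem, $K_r*\mu(x)\leqslant\int_0^r\mu(B_s(x))s^{1-n}ds$. Thus $(M_\beta)$ implies

$$\rho_r*\mu\leqslant Cr^{\beta-2},\qquad K_r*\mu\leqslant Cr^\beta\qquad(0<r\leqslant1). \tag{1.4}$$

**Lemma 1.1** *For $0<\beta<1$, condition $(M_\beta)$ holds if and only if $\bar u\in C^{0,\beta}(\overline\Omega)$. If $\bar u$ is Lipschitz, then $(M_1)$ holds.*

**Proof** This is classical (see [5]), and we recall the argument. Since $\mu$ is finite and supported in $Z$, it suffices to check $(M_\beta)$ on small balls centered at points $x_0\in Z$. Let $\zeta_r$ be a scaled cutoff function with $0\leqslant\zeta_r\leqslant1$, equal to $1$ on $B_r(x_0)$ and supported in $B_{2r}(x_0)$. If $\bar u\in C^{0,\beta}$ with $\beta\leqslant1$, then

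$$\mu(B_r(x_0))\leqslant\alpha\int(\bar u-\bar u(x_0))\Delta\zeta_r\,dx+Cr^n\leqslant Cr^{n-2+\beta}.$$

Conversely, (1.2) and elliptic regularity give $\alpha\bar u+K_1*\mu\in C^1(\overline\Omega)$. Write $K_1*\mu$ as the sum of $(K_r-K_{r/2})*\mu$ over $r=2^{-j}$, $j\geqslant0$. We have $K_1-K_{1/2}\in C_c^\infty(B_1)$. So under $(M_\beta)$ each term is bounded by $Cr^\beta$, and its gradient by $Cr^{\beta-1}$. For $0<\beta<1$, the sum of $\min\{r^\beta,r^{\beta-1}|x-x'|\}$ over these $r$ is at most $C|x-x'|^\beta$. $\square$

The next inequality is the main tool of this section. Its right side involves $w$ only on the set where $w$ is positive.

**Lemma 1.2** *Suppose that $(M_\beta)$ holds with $0<\beta<2$. Let $0<\tau\leqslant\frac12$ and $W>0$. There is $C$ such that*

$$\int w_+\,d\mu\leqslant C\int_\Omega\left(w_+^{1-\tau(2-\beta)}+w_+^{\tau\beta}|\Delta w|\right)dx \tag{1.5}$$

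*for all $w\in H^2(\Omega)$ with $w\leqslant W$ in $\Omega$ and $w\leqslant0$ on $\partial\Omega$.*

**Proof** Fix a smooth nondecreasing function $H_1$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. For $0<t<W$, put $H(s)=tH_1(s/t)$ and $v=H(w)$. Then $v$ has compact support in $\Omega$, and $v\in H^2$ because $\nabla w\in L^4$. Moreover,

$$\Delta v=H'(w)\Delta w+H''(w)|\nabla w|^2 .$$

The function $S(s)=\int_{-\infty}^s|H''|$ vanishes for $s\leqslant t$ and is bounded independently of $t$. Integration by parts gives

$$\int|H''(w)||\nabla w|^2dx=-\int S(w)\Delta w\,dx .$$

Hence $\|\Delta v\|_{L^1}\leqslant C\int_{\{w>t\}}|\Delta w|\,dx$.

Extend $v$ by zero to $\mathbb R^n$. By (1.1) and (1.4), for $0<r\leqslant1$,

$$
\begin{aligned}
t\,\mu(\{w>2t\})\leqslant\int v\,d\mu
&=\int v\,(\rho_r*\mu)\,dx-\int\Delta v\,(K_r*\mu)\,dx\\
&\leqslant Cr^{\beta-2}\,t\,|\{w>t\}|+Cr^\beta\int_{\{w>t\}}|\Delta w|\,dx .
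\end{aligned}
$$

The choice $r=(t/W)^\tau$ yields

$$\mu(\{w>2t\})\leqslant Ct^{-\tau(2-\beta)}|\{w>t\}|+Ct^{\tau\beta-1}\int_{\{w>t\}}|\Delta w|\,dx .$$

Both exponents of $t$ exceed $-1$. Integration over $0<t<W$ gives (1.5). $\square$

**Lemma 1.3** *Suppose that $(M_\beta)$ holds with $0<\beta<2$, and that $Z=\operatorname{cl}(\operatorname{int}Z)\neq\emptyset$. Then $\sigma(x)\leqslant C\operatorname{dist}(x,Z)^{2+\beta}$ in $\Omega$.*

**Proof** Let $x_0\in\operatorname{int}Z$ and $r\leqslant r_0:=\frac14\min\{1,\operatorname{dist}(Z,\partial\Omega)\}$. The constants below do not depend on $x_0$ or $r$.

Let $m_0(s)$ and $m_1(s)$ be the means of $\sigma$ and $\Delta\sigma$ over $\partial B_s(x_0)$. Both vanish for small $s$. For $s\leqslant3r_0$,

$$m_1'(s)=\frac{(\Delta^2\sigma)(B_s(x_0))}{|\partial B_s|}\leqslant Cs^{\beta-1},\qquad m_0'(s)=\frac1{|\partial B_s|}\int_{B_s(x_0)}\Delta\sigma\,dx .$$

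To justify these formulas, one may first mollify $\sigma$, which preserves both its vanishing near $x_0$ and the bound $(M_\beta)$. It follows that $m_1(s)\leqslant Cs^\beta$ and $m_0(s)\leqslant Cs^{2+\beta}$. Since $\sigma\geqslant0$,

$$\int_{B_{3r}(x_0)}|\sigma|\,dx\leqslant Cr^{n+2+\beta}.$$

Apply (1.1) to $\Delta\sigma$ and use (1.4). On $B_{2r}(x_0)$ we obtain

$$|\Delta\sigma|\leqslant|\sigma*\Delta\rho_r|+|K_r*\Delta^2\sigma|\leqslant Cr^\beta .$$

Now (1.1) applied to $\sigma$ gives $\sigma\leqslant Cr^{2+\beta}$ on $\overline B_r(x_0)$. Since $\sigma$ is bounded, $\sigma(x)\leqslant C|x-x_0|^{2+\beta}$ for all $x\in\Omega$. Take the infimum over $x_0\in\operatorname{int}Z$. $\square$

**Theorem 1.1** *Suppose that Assumptions 1 and 2 hold.*

*(i) If $0<k\leqslant1$ and $p_k$ is exact, then $(M_\beta)$ holds with $\beta=\frac{2k}{2-k}$.*

*(ii) If $0<k<1$ and $(M_{2k})$ holds, then $p_k$ is exact.*

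*(iii) If $0<k<1$ and $Z=\operatorname{cl}(\operatorname{int}Z)$, then $p_k$ is exact if and only if $(M_\beta)$ holds with $\beta=\frac{2k}{2-k}$.*

**Proof** (i) Note that $k(2+\beta)=2\beta$. Take $z=r^{2+\beta}\zeta_r$ in (1.3), with $\zeta_r$ as in the proof of Lemma 1.1. Since $g(u)\leqslant z$, exactness gives

$$r^{2+\beta}\mu(B_r(x_0))\leqslant\frac\alpha2\|\Delta z\|^2+\frac12\|z\|^2+q\int z^k\,dx\leqslant C(1+q)r^{n+2\beta}.$$

This is $(M_\beta)$.

For (ii) and (iii), let $f(u)<f^*$ and $z=G(u-\bar u)$. Then $z\leqslant W$ for some $W>0$ independent of $u$. By (1.3), it suffices to prove

$$\int z\,d\mu\leqslant\frac\alpha2\|\Delta z\|^2+C\int g(u)_+^k\,dx. \tag{1.6}$$

(ii) By Lemma 1.1, applied with a smaller exponent if necessary, $\Delta\sigma=\Delta\psi+\bar u$ is bounded. Use Lemma 1.2 with $\beta=2k$, $\tau=\frac12$ and $w=g(u)$. Since $w=z$ on $Z$,

$$\int z\,d\mu\leqslant C\int w_+^k(1+|\Delta z|)\,dx .$$

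Young's inequality and $w_+^{2k}\leqslant W^kw_+^k$ give (1.6).

(iii) Necessity is (i). For sufficiency we may assume $Z\neq\emptyset$. By [15, Chapter VI, Theorem 2], there is a function $d$, comparable to $\operatorname{dist}(\cdot,Z)$ and smooth outside $Z$, such that $|\nabla d|\leqslant C$ and $|\nabla^2d|\leqslant C/d$. By Lemma 1.3, a large multiple $\hat\sigma$ of $d^{2+\beta}$ satisfies

$$\hat\sigma\in C^2(\mathbb R^n),\qquad\hat\sigma\geqslant\sigma,\qquad\hat\sigma|_Z=0,\qquad|\Delta\hat\sigma|\leqslant C\hat\sigma^{\beta/(2+\beta)}=C\hat\sigma^{k/2}.$$

Put $w=z-2\hat\sigma$. Then $w=z$ on $Z$, and $g(u)\geqslant w+\hat\sigma$. On $\{w>0\}$ we therefore have $w\leqslant g(u)$ and $\hat\sigma\leqslant g(u)$. Hence

$$|\Delta w|\leqslant|\Delta z|+Cg(u)^{k/2}\quad\text{on }\{w>0\}.$$

Use Lemma 1.2 with $\tau=1/(2+\beta)$. The two exponents in (1.5) are then $k$ and $k/2$, so

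$$\int z\,d\mu\leqslant C\int\left(g(u)_+^k+g(u)_+^{k/2}|\Delta z|\right)dx .$$

Young's inequality gives (1.6). $\square$

For $k=1$, part (i) says that the $l_1$ penalty function can be exact only if $\mu$ has a bounded density.

**Corollary 1.1** *Suppose that Assumptions 1 and 2 hold. Then $p_k$ is exact for some $k\in(0,1)$ if and only if $\bar u$ is Hölder continuous. If also $Z=\operatorname{cl}(\operatorname{int}Z)$, the following hold.*

*(i) For $0<k<\frac23$, the term $p_k$ is exact if and only if $\bar u\in C^{0,2k/(2-k)}(\overline\Omega)$.*

*(ii) Suppose that $\bar u$ is Lipschitz and $\mu(\Sigma)>0$ for a compact $C^1$ hypersurface $\Sigma$ (a point if $n=1$). Then, for $k\in(0,1]$, the term $p_k$ is exact if and only if $k\leqslant\frac23$.*

**Proof** Everything except necessity in (ii) follows directly from Theorem 1.1 and Lemma 1.1. If $p_k$ is exact with $k>\frac23$, then $(M_\beta)$ holds with $\beta>1$. Covering $\Sigma$ by $O(r^{1-n})$ balls of radius $r$ gives $\mu(\Sigma)\leqslant Cr^{\beta-1}\to0$. $\square$

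## 2 Penalty functions that are exact for all data

We now drop Assumption 2. Put $a=-\|\Delta\psi\|_\infty-1$ and fix $b>0$. For $u\in L^2$ with $u\leqslant b$, write

$$w=g(u),\qquad\xi=(u-a)_+ .$$

Then

$$0\leqslant\xi\leqslant b-a,\qquad-\Delta w=u+\Delta\psi\leqslant\xi-1. \tag{2.1}$$

Also $w\leqslant bG1-\psi$, and the right side is continuous and negative on $\partial\Omega$. So there are $W>0$, $\eta\in(0,1)$ and a compact set $\Omega_0\subset\Omega$, all independent of $u$, such that

$$w\leqslant W,\qquad\{w\geqslant-\eta\}\subset\Omega_0 .$$

**Lemma 2.1** *There is $c_0>0$, depending only on $\Omega$, $\psi$ and $b$, with the following property. If $u\leqslant b$, $s\geqslant-\eta$, $t>0$ and $w(x_0)\geqslant s+t$, then*

$$G\left(\xi\,1_{\{w>s\}}\right)(x_0)\geqslant c_0\,\frac t{\omega_n(t)} .$$

**Proof** Let $x_1$ maximize $w(x)-|x-x_0|^2/(4n)$ over $\overline\Omega$, and put $t_1=w(x_1)-s$. Then

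$$t+\frac{|x_1-x_0|^2}{4n}\leqslant t_1\leqslant W+1,\qquad x_0,x_1\in\Omega_0 .$$

The function

$$h(x)=w(x_1)-w(x)+\frac{|x-x_0|^2-|x_1-x_0|^2}{4n}$$

is nonnegative and vanishes at $x_1$. By (2.1), $\Delta h\leqslant\xi-\frac12$. Thus (1.1) gives

$$0\leqslant\rho_r*h(x_1)\leqslant K_r*\left(\xi-\tfrac12\right)(x_1)\qquad\text{for }r<\operatorname{dist}(\Omega_0,\partial\Omega). \tag{2.2}$$

Take $r=\tau\sqrt{t_1}$ and $B=B_r(x_1)$, where $\tau\in(0,\frac12)$ satisfies $2\tau\sqrt{W+1}<\operatorname{dist}(\Omega_0,\partial\Omega)$.

By (2.2), $K_r*\xi(x_1)\geqslant\frac12\int K_r=cr^2$. Since $\int K_r^2=Cr^{4-n}$, the Cauchy–Schwarz inequality gives $\int_B\xi^2\geqslant cr^n$. As $\xi\leqslant b-a$, we obtain

$$\int_B\xi\,dx\geqslant cr^n .$$

Inequality (2.2) with radius $2r$ gives $\int_Bh\,dx\leqslant Cr^{n+2}$. These constants do not depend on $\tau$.

On $B$ we have

$$w-s\geqslant t_1-h-\frac{r|x_1-x_0|}{2n}\geqslant\frac{t_1}2-h .$$

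Therefore $|B\cap\{w\leqslant s\}|\leqslant Cr^{n+2}/t_1=C\tau^2r^n$. Fixing $\tau$ small enough, we conclude that

$$\int_{B\cap\{w>s\}}\xi\,dx\geqslant c\,t_1^{n/2}. \tag{2.3}$$

The set $B\cap\{w>s\}$ lies in $\Omega_0$, within distance $4\sqrt{t_1}$ of $x_0$. On $\Omega_0\times\Omega_0$, the Green function is bounded below by a positive constant and differs from $\Gamma(x-x')$ by a bounded function. So on this set $G(x_0,\cdot)$ is at least $c$, $c\log(e+1/t_1)$ and $ct_1^{-1/2}$ for $n=1,2,3$ respectively. Together with (2.3), this gives the lower bound $ct_1/\omega_n(t_1)$. Finally, $t/\omega_n(t)$ is increasing and $t_1\geqslant t$. $\square$

The lemma gives an explicit way to restore feasibility, and hence an error bound.

**Proposition 2.1** *Let $u\leqslant b$ and $\theta=\min\{1,\frac2{c_0}\omega_n(w)\}$. Then $\tilde u=u-\theta\xi$ is feasible for $[P]$, and*

$$\|u-\tilde u\|_{L^1}\leqslant\frac{2(b-a)}{c_0}\int_\Omega\omega_n(g(u))\,dx. \tag{2.4}$$

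**Proof** Inequality (2.4) is immediate. Put $\tilde w=g(\tilde u)=w-G(\theta\xi)\leqslant w$. Suppose that $\tilde w$ has a positive maximum at $x_0$. Then $x_0\in\Omega$ and $t:=w(x_0)/2>0$.

If $2\omega_n(t)\leqslant c_0$, then $\theta\geqslant2\omega_n(t)/c_0$ on $\{w>t\}$. Lemma 2.1 with $s=t$ gives $G(\theta\xi)(x_0)\geqslant2t$. Thus $\tilde w(x_0)\leqslant0$, a contradiction.

Otherwise $\theta=1$ on the neighborhood $\{w>t\}$ of $x_0$. There $\tilde u\leqslant a$, so $\Delta\tilde w\geqslant1$. This is impossible at a maximum point. $\square$

To prove sharpness we construct tracking problems with known solutions. Let $\bar y\in H^2$ and a finite measure $\mu\geqslant0$ have compact support in $\Omega$. Suppose that

$$\bar y\leqslant\psi,\qquad\bar y=\psi\ \text{ on }\operatorname{supp}\mu,\qquad y_d:=\alpha\Delta^2\bar y+\bar y+\mu\in L^\infty. \tag{2.5}$$

Then $\bar u=-\Delta\bar y$ satisfies (1.2), and hence (1.3). For feasible $u$ we have $z\leqslant0$ on $\operatorname{supp}\mu$. So $\bar u$ solves the tracking problem with data $y_d,\psi$, and $\mu$ is its multiplier.

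Let $B_\ell$ be a ball with closure in $\Omega$ and radius $\ell\leqslant\min\{1,\alpha^{1/4}\}$, and take its center as the origin. Fix $\chi\in C_c^\infty(B_\ell)$ with $0\leqslant\chi\leqslant1$ and $\chi=1$ on $B_{\ell/2}$. Put $\zeta(x)=\chi(2x)$.

**Lemma 2.2** *For each $r\in(0,\ell/4]$ there are a function $\sigma_r\in H^2(B_\ell)$ and a positive multiple $\mu_r$ of surface measure on $\partial B_r$ with the following properties.*

*(i) $\sigma_r=0$ on $\overline B_r$, and $0<\sigma_r\leqslant1$ elsewhere.*

*(ii) Put $y_r=-\chi\sigma_r$ and $y_{d,r}=\alpha\Delta^2y_r+y_r+\mu_r$. Then $y_{d,r}\in C_c^\infty(B_\ell)$. The quantities $\|y_r\|_{H^2}$, $\mu_r(\Omega)$ and, for each $j$, $\|y_{d,r}\|_{C^j}$ are bounded independently of $r$.*

*(iii) Let $n\in\{2,3\}$. Put $r(t)=t$ if $n=2$ and $r(t)=\sqrt t$ if $n=3$. For all small $t>0$,*

$$\mu_{r(t)}(\Omega)\geqslant\alpha\,t^{n/2-1}\omega_n(t),\qquad\{\sigma_{r(t)}<2t\}\subset B_{16\sqrt t}.$$

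**Proof** We work with radial functions that vanish on $B_r$. For $r\leqslant\varrho\leqslant\ell$, define

$$V(\varrho)=\kappa\int_r^\varrho s^{1-n}ds,\qquad Tv(\varrho)=\int_r^\varrho s^{1-n}\int_r^s\tau^{n-1}v(\tau)\,d\tau\,ds,$$

where $\kappa$ is chosen so that $V(\ell)=1$. Then $\Delta Tv=v$. The measure $\mu_r:=\alpha\Delta V$ is uniform on $\partial B_r$. Its mass is $\alpha|\partial B_1|\kappa$, which is bounded for $r\leqslant\ell/4$.

If $v$ is nonnegative and nondecreasing, then so is $Tv$, and $Tv\leqslant\ell^2v/2$. Thus each term of the alternating series

$$U=\sum_{j\geqslant0}(-\alpha)^{-j}T^{2j}V$$

is at most a quarter of the preceding one in absolute value. Hence $V/2\leqslant U\leqslant V$.

Put $\sigma_r=TU$. Then (i) holds, and $0\leqslant\Delta\sigma_r\leqslant1$ gives the $H^2$ bound in (ii). The identity $U=V-\alpha^{-1}T\sigma_r$ yields

$$\alpha\Delta^2\sigma_r+\sigma_r=\mu_r\quad\text{in }B_\ell .$$

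So $y_{d,r}$ vanishes on $B_{\ell/2}$. On the fixed region $B_\ell\setminus\overline B_{\ell/4}$, the function $\sigma_r$ solves the homogeneous equation and is bounded by $1$. Interior elliptic estimates give the remaining bounds in (ii).

For (iii), take $r=r(t)$. Then $\kappa=1/\log(\ell/t)\geqslant\omega_2(t)$ if $n=2$, and $\kappa\geqslant\sqrt t$ if $n=3$. In both cases $V(\varrho)\geqslant\frac12$ for $\varrho\geqslant2\sqrt t$. For $\varrho\geqslant4\sqrt t$, restricting both integrals in $TV$ to $[\varrho/2,\varrho]$ gives $TV(\varrho)\geqslant\varrho^2/64$. Thus $\sigma_r(\varrho)\geqslant\varrho^2/128\geqslant2t$ when $\varrho\geqslant16\sqrt t$. $\square$

Let $[P_r]$ be the tracking problem with $y_d=y_{d,r}$ and $\psi=1-\chi$. Let $[P_r']$ have the same target and the bound $\psi=1-\chi+(|x|^2-r^2)^2$. By (2.5), both problems have optimal state $y_r$ and multiplier $\mu_r$.

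**Theorem 2.1** *Fix $\Omega$ and $\alpha$ as in Assumption 1. For a penalty term $p$, the following statements are equivalent.*

*(a) $p$ is exact for every problem $[P]$ that satisfies Assumption 1.*

*(b) $p$ is exact for every tracking problem with $y_d,\psi\in C^\infty(\overline\Omega)$ and $\psi>0$ on $\partial\Omega$.*

*(c) $\liminf_{t\downarrow0}p(t)/\omega_n(t)>0$.*

**Proof** Clearly (a) implies (b).

*(c) implies (a).* Fix $R\geqslant R_0:=(2(f^*+1)/\alpha)^{1/2}$, and put

$$L=\sup\left\{\|G\nabla F(Gv)\|_\infty:\ \|v\|\leqslant R+|a||\Omega|^{1/2}\right\},\qquad b=\frac L\alpha+1. \tag{2.6}$$

On the ball in (2.6), the map $v\mapsto F(Gv)$ is $L$-Lipschitz for the $L^1$ norm.

Let $f(u)<f^*$, so that $\|u\|\leqslant R$. Put $u_1=\min\{u,b\}$. We have $\frac\alpha2(u^2-b^2)\geqslant L(u-b)$ where $u>b$, so $f(u_1)\leqslant f(u)$. The maximum principle gives $g(u_1)\leqslant g(u)$.

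Let $\tilde u_1$ be the feasible control that Proposition 2.1 assigns to $u_1$. Wherever the two differ, $a\leqslant\tilde u_1\leqslant u_1$. Hence $\tilde u_1$ lies in the ball in (2.6), and $\frac12(\tilde u_1^2-u_1^2)\leqslant|a|(u_1-\tilde u_1)$. By (2.4),

$$f^*\leqslant f(\tilde u_1)\leqslant f(u_1)+(L+\alpha|a|)\|u_1-\tilde u_1\|_{L^1}\leqslant f(u)+C\int\omega_n(g(u_1))\,dx .$$

By (c) and monotonicity, $\omega_n\leqslant Cp$ on $(-\infty,W]$. The last integral is therefore at most $C\int p(g(u))\,dx$, which proves (a).

*(b) implies (c) when $n=1$.* Consider $[P_r']$ with $r$ fixed, and take $z=t\zeta$ in (1.3). The violation is at most $t$, and it occurs only where $(|x|^2-r^2)^2<t$. So for small $t$, in each dimension $n\leqslant3$,

$$\varphi_{q,p}(u)-f^*\leqslant-t\mu_r(\Omega)+Ct^2+Cq\,p(t)\sqrt t. \tag{2.7}$$

Exactness forces $p(t)\geqslant c\sqrt t$ for small $t$.

*(b) implies (c) when $n=2,3$.* Suppose that (c) fails. We construct one smooth problem for which no $q$ suffices.

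Choose a ball $B$ with closure in $\Omega$, and a smooth $\psi\geqslant0$ that vanishes on $B$ and equals $1$ on $\partial\Omega$. Inside $B$ choose infinitely many disjoint balls of radii $\ell_j\leqslant\min\{1,\alpha^{1/4}\}$. Apply Lemma 2.2 in each of them, and mark the resulting objects by a superscript $j$. By Lemma 2.2(ii), we can choose $a_j\in(0,1]$ such that

$$a_j\sup_{0<r\leqslant\ell_j/4}\left(\|y^j_r\|_{H^2}+\mu^j_r(\Omega)+\|y^j_{d,r}\|_{C^j}\right)\leqslant2^{-j}.$$

For small numbers $t_j$ chosen below, put $r_j=r(t_j)$ and

$$\bar y=\sum_ja_jy^j_{r_j},\qquad\mu=\sum_ja_j\mu^j_{r_j},\qquad y_d=\sum_ja_jy^j_{d,r_j}.$$

For every such choice, $y_d\in C^\infty(\overline\Omega)$ and (2.5) holds.

Take $z=a_jt_j\zeta^j$ in (1.3), and let $u_j$ be the corresponding control. On the support of $z$ we have $g(u_j)=a_j(t_j\zeta^j-\sigma^j_{r_j})$, and elsewhere $g(u_j)\leqslant0$. By Lemma 2.2(iii), the violation is at most $t_j$ and is confined to a ball of radius $16\sqrt{t_j}$. Hence

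$$\varphi_{q,p}(u_j)-f^*\leqslant t_j^{n/2}\omega_n(t_j)\left(-\alpha a_j^2+C_j\frac{t_j^{2-n/2}}{\omega_n(t_j)}+Cq\frac{p(t_j)}{\omega_n(t_j)}\right),$$

where $C_j$ and $C$ do not depend on any of the numbers $t_i$.

We have $t^{2-n/2}/\omega_n(t)\to0$ as $t\downarrow0$. Since (c) fails, we can choose $t_j$ so that the bracket is negative for $q=j$. Then $\inf\varphi_{q,p}<f^*$ for every $q$, and (b) fails. $\square$

**Corollary 2.1** *Under Assumption 1, the function $f(u)+q\,|\{x:g(u)(x)>0\}|$ has the same global minimizers as $[P]$ for all large $q$. For $n=2,3$ there is a tracking problem with $C^\infty$ data for which no $p_k$ with $k>0$ is exact. Its optimal control is not Hölder continuous.*

**Proof** The term $\omega_3$ satisfies (c) for each $n\leqslant3$, which gives the first statement. For $n=2,3$ the term $p=\omega_2^2$ violates (c), so it is not exact for some smooth tracking problem. On bounded intervals $p_k\leqslant C_kp$, so no $p_k$ is exact for that problem. The last statement follows from Corollary 1.1. $\square$

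## 3 Smoothing approximation

We use the smoothing function of Bai and Luo [3, (1.4)], with the sum over constraints replaced by an integral and their factor $m$ set to $1$. For $k\in(0,1)$, let

$$\pi_k(s)=\begin{cases}0,&s<-1,\\ (k/2)^k(1+s)^2,&-1\leqslant s<0,\\ (s+k/2)^k,&s\geqslant0.\end{cases}$$

The modified penalty problem is

$$[SP]\quad\min_{u\in L^2(\Omega)}\ \Phi(u)=f(u)+\varepsilon\int_\Omega\pi_k\!\left(\frac{g(u)}\delta\right)dx,\qquad\delta=\left(\frac\varepsilon q\right)^{1/k}.$$

The function $\Phi$ is continuously differentiable, coercive and weakly lower semicontinuous. In particular it has a global minimizer.

**Theorem 3.1** *Suppose that Assumption 1 holds. Let $k\in(0,1)$ and $R\geqslant R_0=(2(f^*+1)/\alpha)^{1/2}$. There are $C_1,C_2,\delta_0>0$ such that the following statements hold whenever*

$$\delta\leqslant\delta_0,\qquad q\geqslant C_1,\qquad\varepsilon\geqslant C_1\,\omega_n(\delta). \tag{3.1}$$

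*(i) Every stationary point $u$ of $\Phi$ with $\|u\|\leqslant R$ satisfies $g(u)<0$ on $\overline\Omega$.*

*(ii) Every global minimizer $u$ of $[SP]$ is strictly feasible, and $0\leqslant f(u)-f^*\leqslant C_2\delta$.*

*The constant $C_1$ depends only on $\Omega,\alpha,\psi,k$ and an upper bound for the number $L$ in (2.6).*

**Proof** (i) Put $w=g(u)$ and $\lambda=(\varepsilon/\delta)\pi_k'(w/\delta)\geqslant0$. Stationarity means

$$\alpha u=-G\nabla F(Gu)-G\lambda .$$

Thus $u$ is continuous and $u\leqslant b$, with $b$ from (2.6). Take $\delta_0\leqslant\eta$.

Suppose that $M=\max w\geqslant0$, attained at $x_0\in\Omega$. Then $u(x_0)\geqslant a$, since otherwise $\Delta w\geqslant1$ near $x_0$. Hence

$$G\lambda(x_0)\leqslant L+\alpha|a|. \tag{3.2}$$

Put $s=-\delta/2$ and $t=M+\delta/2$, so that $\delta/2\leqslant t\leqslant W+1$. The derivative $\pi_k'$ increases on $[-1,0]$ and decreases on $[0,\infty)$. Therefore, on $\{w>s\}$,

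$$\lambda\geqslant\frac\varepsilon\delta\min\left\{\pi_k'\!\left(-\tfrac12\right),\pi_k'\!\left(\tfrac M\delta\right)\right\}\geqslant c\,\frac\varepsilon\delta\left(\frac t\delta\right)^{k-1}=c\,q\,t^{k-1}.$$

Lemma 2.1 and $\xi\leqslant b-a$ give $G\lambda(x_0)\geqslant c\,q\,t^k/\omega_n(t)$. With (3.2), we obtain

$$q\,t^k\leqslant C\,\omega_n(t). \tag{3.3}$$

If $n=1$ and $k\leqslant\frac12$, then (3.3) gives $q\leqslant C$.

In every other case, $\omega_n(t)\leqslant C\omega_n(\delta)(t/\delta)^k$ for $t\geqslant\delta/2$. For $n=2$ this follows from $\omega_2(t)/\omega_2(\delta)\leqslant1+(\log(t/\delta))_+$. Then (3.3) gives $\varepsilon=q\delta^k\leqslant C\omega_n(\delta)$.

Either conclusion contradicts (3.1) when $C_1$ is large enough. Thus $M<0$.

(ii) Choose $u_0$ and $\eta_0>0$ with $g(u_0)\leqslant-\eta_0$. For $\delta\leqslant\eta_0$, the control $v=\bar u+(\delta/\eta_0)(u_0-\bar u)$ satisfies $g(v)\leqslant-\delta$. Hence a global minimizer $u$ satisfies

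$$f(u)\leqslant\Phi(u)\leqslant\Phi(v)=f(v)\leqslant f^*+C_2\delta .$$

If $C_2\delta_0\leqslant1$, then $\|u\|\leqslant R_0$. By (i), $u$ is strictly feasible, and so $f(u)\geqslant f^*$. $\square$

For $n\leqslant2$ and any fixed $\varepsilon>0$, condition (3.1) holds for all large $q$, as in [3, Theorem 1.2]. For $n=3$ it requires $\varepsilon$ to exceed a fixed threshold. The error $C_2(\varepsilon/q)^{1/k}$ still tends to zero as $q\to\infty$.

**Theorem 3.2** *Let $n\in\{2,3\}$ and $k\in(0,1)$. There is $c_1>0$ such that, if $\delta$ is small enough and $\varepsilon\leqslant c_1\omega_n(\delta)$, then every global minimizer of $[SP]$ for the problem $[P_{r(\delta)}]$ is infeasible.*

**Proof** Put $r=r(\delta)$. For $[P_r]$ we have $\sigma=1-\chi+\chi\sigma_r\geqslant\sigma_r$ on $B_\ell$, and $\sigma=1$ elsewhere. Take $z=\delta\zeta$ in (1.3). Then $g(u)\leqslant\delta$, and $g(u)>-\delta$ only where $\sigma<2\delta$. Lemma 2.2(iii) gives

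$$\Phi(u)-f^*\leqslant-\alpha\delta^{n/2}\omega_n(\delta)+C\delta^2+C\varepsilon\,\pi_k(1)\,\delta^{n/2}.$$

The right side is negative when $c_1$ and $\delta$ are small. Every feasible control satisfies $\Phi\geqslant f^*$, so none is a global minimizer. $\square$

**Remark 3.1** The problems $[P_r]$ share one bound $\psi$, and their targets are bounded in every $C^j$ norm. One constant $C_1$ therefore serves for all of them. Theorem 3.2 shows that the threshold in (3.1) has the right order for this family. The problem in that theorem depends on $\delta$.

## 4 Examples

Both examples have $C^\infty$ data and exist in each dimension $n\leqslant3$. We fix $r\in(0,\ell/4]$ and consider orders $k\in(0,1]$.

**Example 4.1** In problem $[P_r]$, the contact set is the ball $\overline B_r$ and the multiplier is uniform on $\partial B_r$. Thus $(M_\beta)$ holds if and only if $\beta\leqslant1$. By Theorem 1.1(i) and (iii), $p_k$ is exact if and only if $k\leqslant\frac23$.

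**Example 4.2** Problem $[P_r']$ has the same optimal control and the same multiplier, but its contact set is the sphere $\partial B_r$. By Theorem 1.1(ii), $p_k$ is exact for $k\leqslant\frac12$. By (2.7), it is not exact for $k>\frac12$.

These examples show that the hypothesis on $Z$ in Theorem 1.1(iii) cannot be dropped, and that the multiplier alone does not determine the critical order. For a general contact set, let $\beta^*$ be the supremum of the $\beta\in(0,2]$ for which $(M_\beta)$ holds, assuming that there is one. Theorem 1.1 then only places the supremum of the exact orders $k\in(0,1]$ between $\beta^*/2$ and $2\beta^*/(2+\beta^*)$. For $\beta^*=1$, the two examples attain both ends of this interval.
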